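# Network Embedding Beyond Matrix Factorization: Regularized DeepWalk and node2vec Are Label-Optimal on Every Network, up to a Longer Window

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DeepWalk and node2vec are usually explained as implicit factorizations of a log co-occurrence matrix. This explanation needs a dimension as large as the rank of that matrix, and it does not say why the vectors predict vertex labels. We analyze the negative-sampling loss itself, with weight decay, in low dimension, on arbitrary undirected networks. Vertices are drawn from the stationary distribution of the walk, and an accuracy $\varepsilon$ is fixed. Call a labeling $\tau$-persistent if it disagrees on at most an $\varepsilon$ fraction of the pairs that co-occur within $\tau$ steps. Let OPT be the minimax error, over all learners with $k$ labels, on random labelings that are $\tau$-persistent on average. We prove that: (1) With $O(k)$ labels, dimension $O(\log k)$ and window $T=O(\tau\log k\log\log k)$, a weighted vote on the embedding classifies every $T$-persistent labeling with error at most $8\,\mathrm{OPT}+O(\varepsilon)$. This holds with $k$ negative samples and $O(k^2)$ walks per vertex, at every local minimum that is no worse than the best constant embedding. None of these parameters depends on the number $n$ of vertices. (2) No weighted vote has such a guarantee with $T/\tau=o(\log k/\log\log k)$. (3) In bounded dimension, the explicit factorization NetMF needs $T/\tau=\Omega(\log n)$. For fixed $k$ and bounded degree ratio, this order suffices. (4) In bounded dimension, no window suffices once the element-wise logarithm is removed.

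**Table 1: The window overhead $T/\tau$ needed to compete with the best $k$-label learner, at a fixed small accuracy $\varepsilon$.**

| Embedding | Sufficient | Dimension used | Necessary |
|---|---|---|---|
| Skip-gram with weight decay | $O(\log k\log\log k)$ | $O(\log k)$ | $\Omega(\log k/\log\log k)$ |
| NetMF | $O(\log n)$ | $O(k^2)$ | $\Omega(\log n)$ |
| NetMF without the logarithm | none | – | every window fails |

Row 1 concerns weighted votes (Cor. 2.3 and Thm. 4.1). The upper bound in row 2 uses a linear classifier, a bounded ratio of degrees, and labelings with disagreement at most $\varepsilon/k$ (Thm. 3.1). The lower bounds in rows 2 and 3 hold for every classifier, in all dimensions up to $\sqrt{\varepsilon n}$ (Thm. 3.2). All lower bounds use first-order walks.

## 1 INTRODUCTION

Network embedding assigns a short vector to each vertex of a graph $G=(V,E,A)$ without looking at any labels. The vectors are then judged by how well they predict the labels of all $n=|V|$ vertices from a few labeled ones. DeepWalk [23] and node2vec [8] compute them by running skip-gram with negative sampling (SGNS) [22] on random walks.

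The standard account of these methods is due to Qiu, Dong, Ma, Li, Wang and Tang [24]. Building on Levy and Goldberg [19], they derived closed forms for the matrices that the methods implicitly factorize. They related the DeepWalk matrix to the graph Laplacian and proposed NetMF, which factorizes that matrix explicitly.

Their account leaves three gaps. The derivation treats all inner products as free variables, which is not the case when the dimension $d$ is far below $n$. The link to the Laplacian is obtained by dropping the element-wise logarithm, an operation for which the authors note a lack of tools. Finally, the quality of the predictions is established only by experiment. The later guarantees known to us assume a random graph model, a quadratic loss, or a near-optimal fit of the full co-occurrence matrix (see Section 5).

**Contributions** We compare the embedding, on each network, with the best learner for that network. This learner knows the graph, has unlimited time, and need not use an embedding.

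First, we prove that DeepWalk and node2vec with weight decay, followed by a weighted vote, match this learner up to constant factors in the number of labels and in the error, and an additive $O(\varepsilon)$. The price is a change of scale. The benchmark is posed for labels that persist for $\tau$ steps of the walk, and the guarantee is for labels that persist for $T$ steps. At fixed accuracy, $T/\tau$ is nearly logarithmic in the number of labels and independent of $n$. The result covers finite corpora and all local minima that are no worse than the best constant embedding. For weighted votes the overhead is optimal up to a factor $(\log\log k)^2$.

Second, we identify what remains of the factorization identity in low dimension. With suitable weight decay and a fixed number of negative samples, every local minimum satisfies it in cut norm with error $O(d^{-1/2})$. The main theorem then follows from a dichotomy. Either a vertex receives enough votes, and the identity shows that the votes are mostly right, or it receives few. If many vertices receive few votes, we convert the trained vectors into a random labeling that no learner can predict.

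Third, we separate three objects that are often identified. In bounded dimension, the Laplacian eigenvectors can fail for every window. Adding the logarithm, as NetMF does, repairs this at an overhead of $\Theta(\log n)$ for fixed $k$ and bounded degree ratio. Optimizing the regularized SGNS loss removes the dependence on $n$.

## 2 THEORETICAL ANALYSIS AND PROOFS

Section 2.1 states the main results. Sections 2.2 and 2.3 develop the two tools, and Section 2.4 combines them. Logarithms are natural, and $g(z)=1/(1+e^{-z})$.

### 2.1 DeepWalk and node2vec

**Preliminary on Walks** Let $(w_t)_{t\in\mathbb Z}$ be a stationary Markov chain of order at most two on $V$, with marginal $\pi$. Vertices with $\pi(v)=0$ are discarded. We assume that, for some $\kappa\ge1$ and all $u,v,u'$,

$$\Pr(w_{-1}=u,\,w_1=u'\mid w_0=v)\ \ge\ \kappa^{-1}\Pr(w_{-1}=u\mid w_0=v)\Pr(w_1=u'\mid w_0=v).\tag{1}$$

DeepWalk uses the transition matrix $P=D^{-1}A$, where $D$ is the diagonal matrix of degrees. It has $\pi(v)=d_v/\mathrm{vol}(G)$ and $\kappa=1$. For node2vec with parameters $p,q>0$, each transition probability is within a factor $\varrho=\max(1,\frac1p,\frac1q)/\min(1,\frac1p,\frac1q)$ of the corresponding entry of $P$. Thus Eq. 1 holds with $\kappa=\varrho^2$ on every graph. We treat $p$ and $q$ as constants.

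Let $\mu_T$ be the law of $(w_0,w_R)$, where $R$ is uniform on $\{\pm1,\dots,\pm T\}$. It is symmetric and has marginals $\pi$. The *disagreement* of a labeling $f$ is

$$h_T(f)=\Pr_{(w,c)\sim\mu_T}\big(f(w)\ne f(c)\big).$$

For DeepWalk, $h_1(f)$ is the fraction of edge weight that joins different classes. In all cases $h_T(f)\le T\,h_1(f)$.

**The Benchmark** A *$k$-label learner* is any rule, possibly randomized and tailored to the network, that sees $k$ independent samples from $\pi$ with their labels and predicts the label of an independent test vertex $w\sim\pi$. Define

$$\mathrm{OPT}(k,\tau,\alpha)=\inf_{\text{learners}}\ \sup_{F}\ \Pr\big(\text{prediction}\ne F(w)\big),$$

where $F$ ranges over random labelings $V\to\{\pm1\}$ with $\mathbb E\,h_\tau(F)\le\alpha$. The labeling is independent of the sampled vertices. Three observations help to interpret this quantity.

- If some learner has error at most $\varepsilon$ on every binary $f$ with $h_\tau(f)\le\gamma$, then $\mathrm{OPT}(k,\tau,\varepsilon\gamma)\le2\varepsilon$ by Markov's inequality.

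- Suppose $k\max_v\pi(v)\le\frac12$ and $\alpha\le1$. Label each vertex $-1$ independently with probability $\alpha/2$. The test vertex is outside the sample with probability at least $\frac12$, so

$$\mathrm{OPT}(k,\tau,\alpha)\ge\alpha/4.\tag{2}$$

- Suppose disjoint clusters $C_1,\dots,C_K$ have total measure at least $1-\varepsilon$, and $\mu_1(S\times(C_i\setminus S))\ge\phi\,\pi(S)$ whenever $S\subset C_i$ and $\pi(S)\le\pi(C_i)/2$. The rest of the network is arbitrary. Then

$$\mathrm{OPT}(k,1,\alpha)\le\varepsilon+K/k+\alpha/\phi.\tag{3}$$

To prove Eq. 3, copy the label of the first sample in the test vertex's cluster. The clusters without a sample have expected measure $\sum_i\pi(C_i)(1-\pi(C_i))^k\le K/k$. If $S_i$ is the minority class in $C_i$, copying errs with probability at most $2\sum_i\pi(S_i)\le h_1(F)/\phi$.

**The Loss** Algorithm 1 describes the method. Let $\hat\mu$ be the empirical distribution of the pairs in the corpus $\mathcal D$, and let $\hat\pi$ be its marginal. For vectors $x_w,y_c\in\mathbb R^d$, write $z_{wc}=x_w^\top y_c$. The SGNS loss with $b\ge1$ negative samples and weight decay $\lambda\ge0$ is

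$$\ell_\lambda(X,Y)=-\mathbb E_{\hat\mu}\log g(z_{wc})-b\,\mathbb E_{\hat\pi\otimes\hat\pi}\log g(-z_{wc})+\frac\lambda2\,\mathbb E_{v\sim\hat\pi}\big(\|x_v\|^2+\|y_v\|^2\big).$$

As in [24], the walks start from stationarity, and the negative term is an expectation under the unigram distribution. Vertices absent from the corpus get zero vectors.

---
**Algorithm 1:** Skip-gram embedding followed by a weighted vote

1. Draw $N$ independent stationary walks of length $L>T$.
2. For each walk, each $j\le L-T$ and each $1\le r\le T$, put $(w_j,w_{j+r})$ and $(w_{j+r},w_j)$ into $\mathcal D$.
3. Train $(X,Y)$ on $\ell_\lambda$.
4. Receive $m$ fresh samples $c_1,\dots,c_m\sim\pi$ with their labels.
5. Assign to $w$ a class $a$ that maximizes $\sum_{i:f(c_i)=a}g(x_w^\top y_{c_i})$.
---

Let $\mathrm{err}(f)$ be the probability, over all the randomness, that Algorithm 1 misclassifies an independent $w\sim\pi$. Call $(X,Y)$ *$B$-admissible* if the Hessian of $\ell_\lambda$ at $(X,Y)$ is positive semidefinite and all the vectors have squared norm at most $B$.

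**Main Results** The general bound is as follows.

**Theorem 2.1.** *Suppose that training returns a $B$-admissible point, where $B>0$ and $d\ge4B$. For integers $k\ge1$ and $1\le\tau\le T$, put*

$$J=\frac d2\log\Big(1+\frac{B^2}d\Big),\qquad \alpha=10\kappa\sqrt{\frac{\tau(J+1)}T},\qquad\delta=2\lambda+\frac{5B}d+6(b+B)\sqrt{\frac nN}.$$

*Then every labeling $f$, with any number of classes, satisfies*

$$\mathrm{err}(f)\le8\,\mathrm{OPT}(k,\tau,\alpha)+16\Big(1+\frac{3k}b\Big)\big(h_T(f)+3\delta\big)+\exp\Big(-\frac m{32(b+3k)}\Big).$$

The theorem allows $\lambda=0$, in which case the norm bound must be checked on the output. With weight decay, the next lemma supplies it.

**Lemma 2.2.** *Let $0<\lambda\le1$ and $\ell_*=1+2\log(1+b)$. At a critical point of $\ell_\lambda$, all squared norms are at most $(1+b)/\lambda$. If the loss there is at most $\ell_*$, they are also at most $16\ell_*/\lambda^3$. Some constant embedding has loss at most $\ell_*$.*

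**Proof.** See Appendix. □

**Corollary 2.3.** *Let $k,\tau\ge1$ be integers and $\varepsilon,\alpha\in(0,\frac12]$. Set $b=k$, $\lambda=\varepsilon$ and $B=16\ell_*/\varepsilon^3$. With $J$ as above, take*

$$d\ge\frac{5B}\varepsilon,\qquad T\ge\frac{100\kappa^2(J+1)}{\alpha^2}\,\tau,\qquad N\ge\frac{36(k+B)^2}{\varepsilon^2}\,n,\qquad m\ge128k\log\frac1\varepsilon.$$

*If training returns any local minimum with loss at most $\ell_*$, then every labeling satisfies*

$$\mathrm{err}(f)\le8\,\mathrm{OPT}(k,\tau,\alpha)+64\,h_T(f)+769\,\varepsilon.\tag{4}$$

*In particular, if $\alpha=\varepsilon$ and $k\max_v\pi(v)\le\frac12$, then $h_T(f)\le\varepsilon$ implies $\mathrm{err}(f)\le C\cdot\mathrm{OPT}(k,\tau,\varepsilon)$ for an absolute constant $C$.*

**Proof.** By Lemma 2.2 the point is $B$-admissible. The parameters give $\delta\le4\varepsilon$, and OPT is nondecreasing in its last argument, so Thm. 2.1 yields Eq. 4. The last claim follows from Eq. 2. □

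Fix $\varepsilon,\alpha,\kappa$. The smallest allowed dimension is $O(\log k)$, and there $T/\tau=O(\log k\log\log k)$ suffices. Since $J\le B^2/2$, an overhead of $O(\log^2k)$ suffices in every larger dimension. Global minimizers exist and always meet the hypothesis.

**Remark 1.** *The number of negative samples may stay fixed, and the condition on the loss may be dropped, at a polynomial cost in $k$. Take $\lambda=\varepsilon/k$, $B=(1+b)k/\varepsilon$, $d\ge5Bk/\varepsilon$, $N\ge36nk^2(b+B)^2/\varepsilon^2$ and $m\ge32(b+3k)\log(1/\varepsilon)$. With $T$ given by the same formula, every local minimum has $\mathrm{err}(f)\le8\,\mathrm{OPT}(k,\tau,\alpha)+64k\,h_T(f)+769\varepsilon$.*

### 2.2 The Factorization Identity in Low Dimension

The closed form of [19, 24] is $z_{wc}=\log\frac{\hat\mu(w,c)}{b\,\hat\pi(w)\hat\pi(c)}$. Equivalently,

$$b\,\hat\pi(w)\hat\pi(c)\,g(z_{wc})=\hat\mu(w,c)\,g(-z_{wc}).$$

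In low dimension this may fail entry by entry. We show that it still holds approximately when summed over any rectangle. For $u,v:V\to[-1,1]$, define

$$\hat\Delta(u,v)=b\,\mathbb E_{\hat\pi\otimes\hat\pi}\big[g(z_{wc})u(w)v(c)\big]-\mathbb E_{\hat\mu}\big[g(-z_{wc})u(w)v(c)\big].$$

**Theorem 2.4.** *At a $B$-admissible point with $d\ge4B$, we have $\sup_{u,v}|\hat\Delta(u,v)|\le2\lambda+5B/d$.*

**Proof.** Fix a coordinate $j$. Add $t\,u(w)$ to $x_{w,j}$ and $t\,v(c)$ to $y_{c,j}$, for all $w$ and $c$. Then $z_{wc}$ becomes

$$z_{wc}+t\big(u(w)y_{c,j}+v(c)x_{w,j}\big)+t^2u(w)v(c).$$

The second derivative of the loss at $t=0$ is nonnegative:

$$0\le2\hat\Delta(u,v)+\big(\mathbb E_{\hat\mu}+b\,\mathbb E_{\hat\pi\otimes\hat\pi}\big)\Big[g(z_{wc})g(-z_{wc})\big(u(w)y_{c,j}+v(c)x_{w,j}\big)^2\Big]+\lambda\,\mathbb E_{\hat\pi}(u^2+v^2).$$

Average over $j$, and use $\|u(w)y_c+v(c)x_w\|^2\le4B$ and $g(z)g(-z)\le\min(\frac14,g(z))$. Doing the same with $-u$ in place of $u$, we obtain

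$$s:=\sup_{u,v}|\hat\Delta(u,v)|\le\lambda+\frac{2B}d\Big(\frac14+b\,\mathbb E_{\hat\pi\otimes\hat\pi}\,g(z_{wc})\Big).$$

The choice $u=v=1$ shows that $b\,\mathbb E_{\hat\pi\otimes\hat\pi}\,g(z_{wc})\le1+s$. Hence $s\le\lambda+5B/(2d)+s/2$. □

For fixed $b$ and $\lambda=d^{-1/2}$, Lemma 2.2 turns this into an error of $O(d^{-1/2})$ at every local minimum. The theorem allows $T=1$, which corresponds to LINE [24].

Let $\Delta(u,v)$ be defined like $\hat\Delta(u,v)$, with $\pi,\mu_T$ in place of $\hat\pi,\hat\mu$.

**Lemma 2.5.** *We have $\mathbb E\sup|\Delta(u,v)-\hat\Delta(u,v)|\le6(b+B)\sqrt{n/N}$. The supremum is over all $u,v:V\to[-1,1]$ and all embeddings with squared norms at most $B$.*

**Proof.** See Appendix. □

### 2.3 A Lower Bound for All Learners

A *probe* is a noisy observation of a vertex. Formally, it is a family $(\rho_c)_{c\in V}$ of probability measures on a common space. Put $\nu=\sum_c\pi(c)\rho_c$. The *information* of the probe is $\sum_c\pi(c)\,\mathrm{KL}(\rho_c\|\nu)$.

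The next theorem says that if a probe of low information distinguishes true contexts from random ones by a factor larger than $k$, then $k$ labels are not enough for any learner.

**Theorem 2.6.** *Consider a probe with information at most $J$. Let $1\le\tau\le T$ and $\alpha=10\kappa\sqrt{\tau(J+1)/T}$. For any measurable sets $(\Omega_w)_{w\in V}$,*

$$2\,\mathrm{OPT}(k,\tau,\alpha)\ \ge\ \mathbb E_{(w,c)\sim\mu_T}\,\rho_c(\Omega_w)-k\,\mathbb E_{w\sim\pi}\,\nu(\Omega_w).$$

**Proof.** The reversed walk is again a stationary chain of order at most two. It satisfies Eq. 1 and has the same $\mu_T$ and $h_\tau$. Since $\mu_T$ averages the two directions of time, we may assume that the measures

$$Q_v=\frac1T\sum_{r=1}^T\mathbb E[\rho_{w_r}\mid w_0=v]$$

satisfy $\mathbb E_\pi Q_w(\Omega_w)\ge\mathbb E_{\mu_T}\rho_c(\Omega_w)$. Note that $\sum_v\pi(v)Q_v=\nu$. All mixtures of the $\rho_c$ have density at most $1/\pi_{\min}$ with respect to $\nu$, so every divergence below is finite.

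*Step 1: the law of the probed context changes slowly along the walk.* The pairs $e_t=(w_{t-1},w_t)$ form a stationary Markov chain. Put

$$\sigma_r(e)=\mathbb E[\rho_{w_r}\mid e_0=e],\qquad Q_e=\frac1T\sum_{r=1}^T\sigma_r(e).$$

By convexity, $\mathbb E\,\mathrm{KL}(\sigma_r(e_0)\|\nu)\le J$. Fix $1\le s\le T$, and let $Q'_e=\mathbb E[Q_{e_s}\mid e_0=e]$. By the Markov property, $Q'_e$ is the average over the window shifted by $s$, so

$$Q_e-Q'_e=\frac1T\sum_{r=1}^s\big(\sigma_r(e)-\sigma_{T+r}(e)\big).\tag{5}$$

Let $\bar Q_e=(Q_e+\nu)/2$, $\bar Q'_e=(Q'_e+\nu)/2$ and $\psi_e=\log(d\bar Q_e/d\nu)$. Then $\psi_e\ge-\log2$. Moreover, $\int\psi_e\,d\sigma\le\mathrm{KL}(\sigma\|\nu)$ for every probability measure $\sigma\ll\nu$, because the difference equals $\mathrm{KL}(\sigma\|\bar Q_e)$. Using $\mathbb E[\bar Q_{e_s}\mid e_0]=\bar Q'_{e_0}$ and stationarity, and then these two bounds with Eq. 5, we get

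$$\begin{aligned}\mathbb E\,\mathrm{KL}(\bar Q_{e_s}\|\bar Q'_{e_0})&=\mathbb E\,\mathrm{KL}(\bar Q_{e_0}\|\nu)-\mathbb E\,\mathrm{KL}(\bar Q'_{e_0}\|\nu)\\&\le\mathbb E\int\psi_{e_0}\,d(\bar Q_{e_0}-\bar Q'_{e_0})\ \le\ \frac s{2T}(J+\log2).\end{aligned}$$

Write TV for total variation distance, and let $\omega=\sqrt{(J+1)/T}$. Mixing with $\nu$ halves TV. Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Jensen's inequality therefore give $\mathbb E\,\mathrm{TV}(Q_{e_s},Q'_{e_0})\le\omega\sqrt s$. By Eq. 5, $\mathrm{TV}(Q_e,Q'_e)\le s/T\le\omega\sqrt s$. Hence

$$\mathbb E\,\mathrm{TV}(Q_{e_0},Q_{e_s})\le2\omega\sqrt s.\tag{6}$$

*Step 2: from pairs to vertices.* Draw $v\sim\pi$. Given $w_0=v$, draw $u$ and $\tilde u$ from the law of $w_{-1}$ and draw $u'$ from the law of $w_1$, all independently. Since $Q_v=\mathbb E[Q_{(\tilde u,v)}\mid v]$, convexity, the triangle inequality and Eq. 1 give

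$$\mathbb E\,\mathrm{TV}(Q_{e_0},Q_{w_0})\le\mathbb E\,\mathrm{TV}(Q_{(u,v)},Q_{(\tilde u,v)})\le2\,\mathbb E\,\mathrm{TV}(Q_{(u,v)},Q_{(v,u')})\le2\kappa\,\mathbb E\,\mathrm{TV}(Q_{e_0},Q_{e_1}).$$

By Eq. 6 this is at most $4\kappa\omega$. So for $1\le s\le\tau$,

$$\mathbb E\,\mathrm{TV}(Q_{w_0},Q_{w_s})\le8\kappa\omega+2\omega\sqrt s\le\alpha.\tag{7}$$

*Step 3: a persistent random labeling.* Draw independent $\xi_i\sim\nu$ and $U_i$ uniform on $[0,1/\pi_{\min}]$, for $i=1,2,\dots$. Let

$$I(v)=\min\Big\{i:\ U_i\le\frac{dQ_v}{d\nu}(\xi_i)\Big\}.$$

This is rejection sampling with shared randomness, so $\xi_{I(v)}\sim Q_v$. We have $I(v)=I(v')$ exactly when the first point accepted by either vertex is accepted by both. Thus, with $t=\mathrm{TV}(Q_v,Q_{v'})$,

$$\Pr\big(I(v)\ne I(v')\big)=\frac{2t}{1+t}\le2t.$$

Attach an independent fair sign to each index, and let $F(v)$ be the sign of $I(v)$. Then $\Pr(F(v)\ne F(v'))\le\mathrm{TV}(Q_v,Q_{v'})$, and Eq. 7 gives $\mathbb E\,h_\tau(F)\le\alpha$.

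*Step 4: the labeling cannot be predicted.* Let $c_1,\dots,c_k$ be the samples and $w$ the test vertex. Given $w$, each $\xi_{I(c_j)}$ has law $\nu$. Consider the event that $\xi_{I(w)}\in\Omega_w$ and $\xi_{I(c_j)}\notin\Omega_w$ for all $j$. By a union bound, its probability is at least $\mathbb E\,Q_w(\Omega_w)-k\,\mathbb E\,\nu(\Omega_w)$. The event does not depend on the signs, and on it $I(w)$ differs from every $I(c_j)$. So $F(w)$ is then a fair sign independent of the learner's input, and any learner errs with conditional probability $\frac12$. □

### 2.4 From Embeddings to Labels

**Proof of Theorem 2.1.** Condition on the corpus and on the trained point. Put $\Delta_*=\sup_{u,v}|\Delta(u,v)|$. By Thm. 2.4 and Lemma 2.5, $\mathbb E\Delta_*\le\delta$. Define

$$r(w)=b\,\mathbb E_{c\sim\pi}\,g(z_{wc}),\qquad\theta=\frac b{4(b+3k)},\qquad W=\{w:r(w)<\theta\}.$$

The set $W$ consists of the vertices that receive few votes.

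*Step 1: $W$ is small unless all learners fail.* Take $u=\mathbf 1_W$ and $v=1$ in the definition of $\Delta$. Since $g(-z)\ge\frac12$ for $z<0$,

$$\tfrac12\,\mu_T(w\in W,\ z_{wc}<0)\le\theta\,\pi(W)+\Delta_*.\tag{8}$$

We use the context vectors as a probe, with $\rho_c=\mathcal N(y_c,B^{-1}I_d)$. The mixture $\nu$ minimizes $\sum_c\pi(c)\mathrm{KL}(\rho_c\|\cdot)$. Comparing with $\mathcal N(0,(B^{-1}+B/d)I_d)$ shows that the information is at most $\frac d2\log(1+B^2/d)=J$.

Let $\Omega_w=\{\xi:x_w^\top\xi\ge0\}$ for $w\in W$, and $\Omega_w=\emptyset$ otherwise. Under $\rho_c$, the variable $x_w^\top\xi$ is Gaussian with mean $z_{wc}$ and variance at most 1. For $w\in W$ we therefore have $\rho_c(\Omega_w)\ge\frac12$ when $z_{wc}\ge0$, and in all cases

$$\rho_c(\Omega_w)\le\min\big(1,e^{z_{wc}+1/2}\big)\le3g(z_{wc}).$$

The upper bound gives $\nu(\Omega_w)\le3\theta/b$. By Thm. 2.6 and Eq. 8,

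$$2\,\mathrm{OPT}(k,\tau,\alpha)\ge\Big(\frac12-\theta-\frac{3k\theta}b\Big)\pi(W)-\Delta_*=\frac{\pi(W)}4-\Delta_*.$$

That is,

$$\pi(W)\le8\,\mathrm{OPT}(k,\tau,\alpha)+4\Delta_*.\tag{9}$$

*Step 2: few votes cross between classes.* Let $\beta(w)=b\,\mathbb E_{c\sim\pi}[g(z_{wc})\mathbf 1\{f(c)\ne f(w)\}]$. If $\varsigma$ assigns independent fair signs to the classes, then

$$\mathbf 1\{f(w)\ne f(c)\}=1-\mathbb E_\varsigma\big[\varsigma(f(w))\,\varsigma(f(c))\big].$$

Applying the definition of $\Delta_*$ to both terms gives

$$\mathbb E_\pi\beta\le\mathbb E_{\mu_T}\big[g(-z_{wc})\mathbf 1\{f(w)\ne f(c)\}\big]+2\Delta_*\le h_T(f)+2\Delta_*.\tag{10}$$

*Step 3: the vote.* Fix $w\notin W$. Its total vote is a sum of $m$ independent variables in $[0,1]$, with mean at least $m\theta/b$. By Chernoff's bound, the total exceeds $m\theta/(2b)$ except with probability $e^{-m\theta/(8b)}$. If it does, an error requires the wrong classes to receive at least $m\theta/(4b)$ together. Their expected vote is $m\beta(w)/b$, so this has probability at most $4\beta(w)/\theta$.

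By Eqs. 9 and 10, the conditional error is at most

$$8\,\mathrm{OPT}(k,\tau,\alpha)+4\Delta_*+\frac4\theta\big(h_T(f)+2\Delta_*\big)+e^{-m\theta/(8b)}.$$

Use $4\le4/\theta=16(1+3k/b)$ and take expectations. □

## 3 NetMF: THE COST OF EXPLICIT FACTORIZATION

From now on the walk is DeepWalk's. We take $b=1$ and write

$$M=\frac{\mathrm{vol}(G)}T\sum_{r=1}^TP^rD^{-1},\qquad\text{so that}\qquad M_{wc}=\frac{\mu_T(w,c)}{\pi(w)\pi(c)}.$$

NetMF [24, Algorithm 3] forms $Z=\log\max(M,1)$ element-wise, computes its rank-$d$ SVD $Z_d=U_d\Sigma_dV_d^\top$, and returns $U_d\sqrt{\Sigma_d}$.

### 3.1 An Overhead of Order log n Suffices

**Theorem 3.1.** *Let $\chi=d_{\max}/d_{\min}$ be the ratio of the extreme degrees. Let $k\ge1$, $1\le\tau\le T$ and $\alpha=10\sqrt{\tau(1+\log n)/T}$. For every binary labeling $f$, some affine classifier on the $d$-dimensional NetMF embedding has error, under $\pi$, at most*

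$$16\,\mathrm{OPT}(k,\tau,\alpha)+8k\,h_T(f)+\frac{64k^2\chi^2}d.$$

**Proof.** Apply Thm. 2.6 to the probe that reveals the vertex, whose information is at most $\log n$. Take $\Omega_w=\{c:M_{wc}>k\}$, and put $a(w)=\mathbb E_{c\sim\pi}(M_{wc}-k)_+$. The theorem gives $\mathbb E_\pi a\le2\,\mathrm{OPT}(k,\tau,\alpha)$.

Let $S$ be a class with $\pi(S)\le\frac12$, possibly empty. Define

$$\beta(w)=\mathbb E_{c\sim\pi}\big[M_{wc}\mathbf 1\{f(c)\ne f(w)\}\big],\qquad s(w)=\mathbb E_{c\sim\pi}\big[Z_{wc}\mathbf 1_S(c)\big].$$

Then $\mathbb E_\pi\beta=h_T(f)$. For $t\ge0$ we have $(\min(t,k)-1)/k\le\log\max(t,1)\le t$. Since $\mathbb E_{c\sim\pi}M_{wc}=1$, it follows that

$$s(w)\ge\frac{\frac12-a(w)-\beta(w)}k\quad(w\in S),\qquad s(w)\le\beta(w)\quad(w\notin S).$$

Define $s_d$ like $s$, with $Z_d$ in place of $Z$. It is a linear function of the embedding. The inequality $Z_{wc}^2\le M_{wc}$ gives $\|Z\|_F^2\le\pi_{\min}^{-2}$, and hence $\|Z-Z_d\|_2^2\le\pi_{\min}^{-2}/d$. The vector $(\pi(c)\mathbf 1_S(c))_c$ has squared length at most $\pi_{\max}$. Therefore $\mathbb E_\pi(s-s_d)^2\le\chi^2/d$.

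Predict $S$ when $s_d(w)>1/(4k)$. An error requires one of three events:

- $|s(w)-s_d(w)|\ge1/(8k)$;
- $w\in S$ and $a(w)+\beta(w)\ge1/8$;
- $w\notin S$ and $\beta(w)\ge1/(8k)$.

Markov's inequality, applied to each event, finishes the proof. □

By the VC bound for halfspaces [25], empirical risk minimization comes within $\varepsilon$ of this error from $O(d/\varepsilon^2)$ labels.

### 3.2 Both the Overhead and the Logarithm Are Necessary

**Theorem 3.2.** *There is an absolute constant $\phi>0$ with the following property. Let $1/\varepsilon\ge2$ be an integer and $0<\eta\le\frac12$. For infinitely many $n$ there are a connected, non-bipartite, regular weighted graph and a binary labeling $f$ such that*

$$\mathrm{OPT}(k,1,\alpha)\le\varepsilon+2/k+\alpha/\phi\quad\text{and}\quad h_T(f)\le2\eta T\qquad\text{for all }k,\alpha,T.$$

*For every $d\le\sqrt{\varepsilon n}$, any classifier that sees the test vertex only through one of the following embeddings has error at least $(1-\varepsilon)/2$ on $f$:*

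*(i) the first $d$ Laplacian eigenvectors, or the rank-$d$ SVD of $M$ for any $T$;*

*(ii) NetMF in dimension $d$, for any $T\le(\log n)/9$.*

**Proof.** Let $t$ be a large even integer and $n=t^2/\varepsilon$. Take a 3-regular graph $H$ on $(1-\varepsilon)n/2$ vertices whose edge expansion is at least an absolute constant $c_0>0$. Such graphs exist for all large even orders [12].

We first define a block diagonal transition matrix $P_0$. One block, the *core*, consists of two copies of $H$. There the walk takes a lazy step in $H$ and, independently, switches copy with probability $\eta$. The other vertices form $t$ cliques of size $t$, in each of which the next vertex is uniform. Set

$$A=P=(1-\eta)P_0+\frac\eta n\mathbf 1\mathbf 1^\top.$$

Let $f=-1$ on one copy of $H$ and $f=+1$ elsewhere. A step changes the label with probability at most $2\eta$, so $h_T(f)\le2\eta T$. Each edge of a copy of $H$ has weight at least $1/24$. Eq. 3, applied to the two copies with $\phi=c_0/24$, gives the bound on OPT.

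The labeling is balanced on the core, which has measure $1-\varepsilon$. It thus suffices to show that the embeddings are constant on the core.

(i) The matrix $P_0$ is positive semidefinite and has $t+1$ irreducible blocks. On vectors that are constant on each block, $P$ has eigenvalues $1$ and $1-\eta$. Its other eigenvalues lie in $[0,1-\eta)$. The function $x\mapsto\sum_{r=1}^Tx^r$ is nonnegative and increasing on $[0,1]$. So the leading $t+1$ eigenvectors of $P$, and the leading $t+1$ singular vectors of $M$, are constant on the core.

(ii) We have $P^r=(1-\eta)^rP_0^r+(1-(1-\eta)^r)\mathbf 1\mathbf 1^\top/n$. Hence $M_{wc}<1$, and so $Z_{wc}=0$, unless $P_0$ can lead from $w$ to $c$ within $T$ steps. In particular $Z$ is block diagonal.

A core row of $P_0$ has 8 nonzero entries, including the diagonal one. So a core row of $Z$ has at most $8^T$ nonzero entries, each at most $\log n$. The core block therefore has norm at most $8^T\log n\le n^{1/4}\log n$.

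On each clique block, $M$ is constant and at least $n/(2tT)$, which exceeds $e$ for large $n$. Each of the $t$ cliques thus contributes a singular value at least $t=\sqrt{\varepsilon n}$. For large $n$, the leading $t$ singular vectors vanish on the core. □

**Illustrative Example** Apply Cor. 2.3 to these graphs with $k=2/\varepsilon$, $\tau=1$ and $\alpha=\varepsilon\min(\phi,1)$. We may take $d$, $T$ and $m$ to depend only on $\varepsilon$. Now choose $\eta=\varepsilon/T$. For all large $n$ in the family, Algorithm 1 has error $O(\varepsilon)$. NetMF, with the same window and dimension and any number of labels, has error at least $(1-\varepsilon)/2$. So the regularized skip-gram embedding can be far more useful than the explicit factorization of its closed-form matrix.

## 4 A LIMIT FOR WEIGHTED VOTES

A *weighted vote* gives the $m$ labeled vertices nonnegative weights, not all zero, and predicts a class of largest total weight. The weights may depend on the graph, the test vertex and the sampled vertices, but not on the labels.

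**Theorem 4.1.** *Let $0<\varepsilon\le\frac12$, $1\le\tau\le T$, $m\ge1$ and $s=\lceil50\log(7m)\rceil$. There is a regular weighted graph on which*

$$\mathrm{OPT}(k,\tau,\alpha)\le7\alpha+\frac{(s+1)^{\lceil2T/(\varepsilon\tau)\rceil}}k\qquad\text{for all }k,\alpha,$$

*while every weighted vote with $m$ labels has error at least $0.06$ on some binary $f$ with $h_T(f)\le\varepsilon$.*

**Proof.** Let $V=\{\pm1\}^s$, and let each step of the walk flip each coordinate independently with probability $\gamma=\varepsilon/(2T)$. In terms of the Fourier coefficients of a binary labeling $F$,

$$h_\tau(F)=\frac12\sum_{S\subseteq[s]}\hat F(S)^2\Big(1-\frac1\tau\sum_{r=1}^\tau(1-2\gamma)^{r|S|}\Big).$$

Put $j=\lceil1/(\gamma\tau)\rceil$. For $|S|>j$, the terms with $r\ge\tau/2$ show that the bracket is at least $(1-e^{-1})/2$. Hence $\sum_{|S|>j}\hat F(S)^2\le7h_\tau(F)$.

Following [17, 20], estimate each coefficient of degree at most $j$ by its sample mean, and predict the sign of the resulting polynomial. There are at most $(s+1)^j$ such coefficients, and each estimate has variance at most $1/k$. The error probability is at most the mean squared error, which proves the bound on OPT.

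For the second claim, choose coordinates $i,i'$ and signs $a,a'$ independently and uniformly. Let $f(v)=-1$ exactly when $v_i=a$ and $v_{i'}=a'$. Every such labeling has $h_T(f)\le2\gamma T=\varepsilon$.

By Hoeffding's inequality, with probability at least $1-me^{-s/50}\ge6/7$, every sample agrees with the test vertex $w$ in at most $0.6s$ coordinates. Fix such vertices and the weights. The event $f(w)=-1$ has probability $\frac14$. Given this event, $i$ and $i'$ are still independent and uniform, so each sample has label $-1$ with probability at most $0.36$. By Markov's inequality, the class $-1$ receives at least half of the weight with probability at most $0.72$. The error, averaged over $f$, is thus at least $\frac67\cdot\frac14\cdot0.28=0.06$. □

Suppose that $m$ is polynomial in $k$ and $T/\tau\le\varepsilon\log k/(5\log\log k)$. For large $k$, the theorem gives $\mathrm{OPT}(k,\tau,\varepsilon)\le7\varepsilon+k^{-1/2}$. So for small $\varepsilon$, no weighted vote satisfies Eq. 4 with $\alpha=\varepsilon$ at this overhead.

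## 5 RELATED WORK

The factorization view of skip-gram begins with Levy and Goldberg [19] and was developed for networks by Qiu et al. [24]. Chanpuriya and Musco [4] studied the limit of long windows and found experimentally that the element-wise nonlinearity is important. Section 3 gives a worst-case reason for this.

Recovery guarantees for DeepWalk and node2vec have been obtained in block models, both for the explicit factorization [2, 30] and for trained embeddings [6, 10]. Kojaku et al. [18] study detectability in such models through a linearization, and Davison and Austern [5] describe trained embeddings of exchangeable random graphs. These works give finer conclusions within their models, whereas Thm. 2.1 needs no model. Stolman et al. [27] report weaknesses of factorization-based embeddings for community labeling. Our guarantee is relative to OPT, which is large when the network consists of many more than $k$ well-separated communities.

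The closest results for general graphs come from contrastive learning. HaoChen et al. [9] bound the linear classification error of minimizers of a quadratic loss, when the dimension exceeds the number of sparsely connected pieces of the graph. Johnson et al. [13] prove that the leading eigenfunctions of the walk are minimax optimal for linear least-squares approximation of smooth real functions. This is consistent with Thm. 3.2(i). Their functions may be unbounded and concentrated on tiny sets, while labels are bounded. The harm that such sets do to spectral clustering was analyzed by Zhang and Rohe [31]. Tosh et al. [28] use learned similarities to sampled landmarks as features, under a multi-view redundancy assumption and with a nearly optimal contrastive predictor. None of these results compares local minima of the low-dimensional SGNS loss with all learners on the same graph.

Our proofs borrow several ideas. Averaging a second-order condition over directions is the device behind the results of Mei et al. [21] on low-rank semidefinite programs. Thm. 2.4 is a weak regularity statement in the spirit of Frieze and Kannan [7] and Trevisan et al. [29]. Controlling the variation of a walk's law by entropy increments goes back to Kaimanovich and Vershik [15], with a quantitative form in Benjamini et al. [3]. The shared rejection sampler is that of Kleinberg and Tardos [16] and Holenstein [11]. Lemma 2.5 follows the max-norm argument of Srebro and Shraibman [26]. Learning labelings with small cuts from random vertices was studied through VC dimension by Kleinberg [14]. The step that we believe is new is to apply the entropy argument to a noisy copy of the trained vectors. This replaces $\log n$ by a quantity that depends only on their norms, and it turns a failure of the embedding into a lower bound for every learner.

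## 6 CONCLUSION

On every undirected network, regularized DeepWalk and node2vec followed by a vote compete with the best learner, at fixed accuracy and for labels that persist over a window longer by a factor $O(\log k\log\log k)$. The dimension, the window overhead and the number of walks per vertex are independent of the size of the network. In bounded dimension, NetMF can need an overhead of order $\log n$, and the underlying Laplacian embedding can fail for every window.

The analysis has limits. Its constants and powers of $1/\varepsilon$ are far too large to recommend practical parameters. It describes local minima and does not bound the time that stochastic gradient descent takes to reach one. It also assumes stationary sampling and unigram negative samples. It remains open whether early stopping can replace weight decay, and what can be proved for labels that are only weakly correlated along the walk.

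## APPENDIX

**Lemma 2.2.** *Let $0<\lambda\le1$ and $\ell_*=1+2\log(1+b)$. At a critical point of $\ell_\lambda$, all squared norms are at most $(1+b)/\lambda$. If the loss there is at most $\ell_*$, they are also at most $16\ell_*/\lambda^3$. Some constant embedding has loss at most $\ell_*$.*

**Proof.** Fix $Y$ and a vertex $w$ in the corpus. The part of the loss that depends on $x_w$ is $\hat\pi(w)\varphi_w(x_w)$, where

$$\varphi_w(x)=-\mathbb E_{c\sim\hat\mu(\cdot\mid w)}\log g(x^\top y_c)+\Phi(x),\qquad\Phi(x)=-b\,\mathbb E_{c\sim\hat\pi}\log g(-x^\top y_c)+\frac\lambda2\|x\|^2.$$

At a critical point, $x_w^\top\nabla\varphi_w(x_w)=0$. Since $z\,g(-z)\le1$ for all real $z$,

$$\lambda\|x_w\|^2=\mathbb E_{c\sim\hat\mu(\cdot\mid w)}\big[z_{wc}\,g(-z_{wc})\big]+b\,\mathbb E_{c\sim\hat\pi}\big[-z_{wc}\,g(z_{wc})\big]\le1+b.$$

The same holds for the context vectors by symmetry.

Now suppose that the loss is at most $\ell_*$, and let $R$ be the largest norm of any vector. All terms of the loss are nonnegative, so $\mathbb E_{\hat\pi}\Phi(x_w)\le\ell_*$. Hence some $x^\circ$ has $\Phi(x^\circ)\le\ell_*$, and then $\|x^\circ\|\le\sqrt{2\ell_*/\lambda}$. The function $\varphi_w$ is convex, so its critical point $x_w$ minimizes it. Using $-\log g(z)\le\log2+|z|$, we get

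$$\frac\lambda2\|x_w\|^2\le\varphi_w(x_w)\le\varphi_w(x^\circ)\le2\ell_*+R\sqrt{2\ell_*/\lambda}.$$

The same bound holds for the context vectors, and therefore for $\lambda R^2/2$. Substituting $R=t\sqrt{\ell_*/\lambda^3}$ gives $t^2/2\le2+\sqrt2\,t$, so $t<4$.

Finally, let $x_w=-y_c$ be one fixed vector of squared norm $\log b$, for all $w$ and $c$. The loss is $\log(1+b)+b\log(1+1/b)+\lambda\log b\le\ell_*$. □

**Lemma 2.5.** *We have $\mathbb E\sup|\Delta(u,v)-\hat\Delta(u,v)|\le6(b+B)\sqrt{n/N}$. The supremum is over all $u,v:V\to[-1,1]$ and all embeddings with squared norms at most $B$.*

**Proof.** Fix a position $j$, an offset $r$ and an orientation in Algorithm 1. The corresponding pairs from the $N$ walks are i.i.d. The measure $\hat\mu$ is the average of their empirical measures over these choices, and $\mu_T$ is the average of their laws.

In particular, $\mathbb E\|\hat\pi-\pi\|_1\le\sum_v\sqrt{\pi(v)/N}\le\sqrt{n/N}$. The negative-sampling terms differ by at most $2b\|\hat\pi-\pi\|_1$, so they contribute at most $2b\sqrt{n/N}$.

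For the positive terms it suffices, by convexity, to treat $N$ i.i.d. pairs $\zeta_1,\dots,\zeta_N$. By bilinearity we may assume that $u$ and $v$ take values $\pm1$. For a class $\mathcal F$ of functions of a pair, let

$$\mathcal R(\mathcal F)=\mathbb E\sup_{\varphi\in\mathcal F}\frac1N\sum_{i=1}^N\varsigma_i\varphi(\zeta_i),$$

where the $\varsigma_i$ are independent fair signs. We use three standard facts [25, Chapter 26]:

- The expected uniform deviation over a class closed under negation is at most $2\mathcal R(\mathcal F)$.
- Composing with a $\Lambda$-Lipschitz function multiplies $\mathcal R$ by at most $\Lambda$.
- A finite class of $\pm1$-valued functions has $\mathcal R(\mathcal F)\le\sqrt{2\log|\mathcal F|/N}$.

The class $\mathcal S$ of products $u(w)v(c)$ has at most $4^n$ members, so $\mathcal R(\mathcal S)\le2\sqrt{n/N}$. Grothendieck's inequality [1] gives, for every real matrix $(a_{wc})$ and all vectors of squared norm at most $B$,

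$$\sum_{w,c}a_{wc}\,x_w^\top y_c\le2B\max_{u,v\in\{\pm1\}^V}\sum_{w,c}a_{wc}\,u(w)v(c).$$

As $g$ is $\frac14$-Lipschitz, the class of functions $g(-z_{wc})$ has $\mathcal R\le\frac B2\mathcal R(\mathcal S)$. For $a\in[0,1]$ and $s=\pm1$ we have $as=|a+s|-1$. So the class of products $g(-z_{wc})u(w)v(c)$ has $\mathcal R\le(1+\frac B2)\mathcal R(\mathcal S)$.

The positive terms thus contribute at most $(4+2B)\sqrt{n/N}$. Since $b\ge1$, the two contributions sum to at most $6(b+B)\sqrt{n/N}$. □
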